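# Universal Pareto Curves for Interval Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pareto curve of a finite Markov decision process has finitely many faces, and each is a polytope. We ask what the faces can be in an interval Markov decision process (IMDP). We use the dynamic semantics, in which strategies may randomise and use memory, and nature chooses a distribution at every step without disclosing it. For every $d\ge1$ and all rationals $0<a<b<1$, we construct one finite IMDP with $d+2$ reachability objectives such that *every* non-empty compact convex subset of $\mathbb R^d$ is similar to a face of its Pareto curve, exposed by a real weight vector. Its only uncertain transitions are coins with bias in $[a,b]$. For $d\ge2$, no IMDP with fewer objectives has this property. We also show that the entire Pareto curve can be an affine copy of the graph, over the unit cube, of any rational polynomial whose Hessian is negative definite there. Finally, we give a small two-objective IMDP whose Pareto curve is an arc of a parabola, and on which weighted-sum value iteration returns unachievable points.

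## 1 Introduction

*Interval Markov decision processes* (IMDPs) [8] describe controlled probabilistic systems whose transition probabilities are known only up to closed intervals. A strategy is *robust* if it meets its specification however an adversary, called *nature*, picks the probabilities.

Specifications often contain competing objectives, whose best trade-offs form the *Pareto curve*. For an ordinary Markov decision process (MDP), this curve is part of the boundary of a polyhedron [6]. It can be explored face by face, by optimising weighted sums of the objectives [7]. Hahn, Hashemi, Hermanns, Lahijanian and Turrini [10] defined robust Pareto curves for IMDPs and carried this method over to them. Their correctness proof applies the bound on the number of faces that is known for MDPs.

In this paper, we ask what a face of a robust Pareto curve can look like. Throughout, strategies are randomised and history-dependent, and nature makes a fresh, undisclosed choice at every step. We prove three results.

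1. With $d+2$ objectives, a single finite IMDP has every non-empty compact convex subset of $\mathbb R^d$ as a face, up to similarity (Theorem 3). For instance, one model with four objectives has among its faces a disc, all polygons, and all other planar convex bodies. The weights exposing these faces are in general irrational.
2. For $d\ge2$, the number $d+2$ is optimal (Theorem 4).
3. The whole Pareto curve can be an affine copy of the graph of any rational polynomial with negative definite Hessian on the unit cube (Theorem 5).

The constructions need only one kind of uncertain transition, a coin whose bias lies in a prescribed rational interval $[a,b]$ with $0<a<b<1$. This interval may be arbitrarily narrow. It follows that the face count used in [10] does not hold. We also give a small model on which the weighted-sum step of [10] produces points that no strategy achieves.

*Related work.* Earlier work falls into two groups: multi-objective probabilistic models, and the geometric ideas that we use.

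In the first group, the closest results concern turn-based stochastic games, where the opponent's moves are visible. Chen et al. [4] gave fixed-point equations for their achievable sets. Brenguier and Forejt [3] proved that the Pareto curve of a stopping game with two total-reward objectives has finitely many extreme points. Ashok et al. [2] approximate the curve for any number of reachability objectives, and note that a finite description was not known beyond two. For robust MDPs, it is well understood that different objectives can have different worst cases. Kitamura et al. [11] prove NP-hardness of policy optimisation with rectangular uncertainty and several cost functions. Suilen and Pérez [12] classify the complexity of single-objective discounted problems. These works do not determine which shapes occur as faces.

In the second group, Grząślewicz [9] constructed a compact convex set in $\mathbb R^{d+2}$ that has all compact convex subsets of the $d$-dimensional unit ball among its sections. Theorem 3 shows that a finite IMDP generates a universal set of this kind. The self-affinity of the parabola, which we use, is classical; see de Rham [5]. Building strategies from promised values is the self-generation argument of Abreu, Pearce and Stacchetti [1]. Our main tool, Lemma 7, is an exact-penalty construction made of interval coins.

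*Structure of the paper.* Section 2 fixes the model. Section 3 states the results and describes the constructions. Section 4 works out a small example, and Section 5 concludes. The proofs for Sections 2 and 3 are in Appendix A.

## 2 Mathematical Preliminaries

Vectors are ordered componentwise, and $\|\cdot\|$ is the $\ell_1$-norm. A *weight vector* has strictly positive real entries. Two subsets of Euclidean spaces are *similar* if one is isometric to a positive multiple of the other.

### 2.1 Interval Markov Decision Processes

An IMDP has finitely many states and actions, and an initial state $\bar s$. Each triple $(s,\alpha,s')$ is assigned either $0$ or a closed interval contained in $(0,1]$. For an action $\alpha$ available at $s$, let $\mathcal H_s^\alpha$ be the set of distributions respecting these constraints. It is required to be non-empty.

A *history* is a finite sequence of states and actions. A *strategy* maps each history to a distribution over the available actions. A *nature* maps each history ending in $s$, together with the chosen action $\alpha$, to an element of $\mathcal H_s^\alpha$. Thus the strategy sees the successor state, but not the distribution from which it was drawn. (Paths in [10] are written with probabilities on their arrows, but the probability measure there extends a path by its next state only. We follow that reading, which is the dynamic semantics of [12].)

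Our models have absorbing *leaves*, each carrying a payoff vector in $\mathbb R^n$, one entry per objective. They are *stopping*: a leaf is reached almost surely under all strategies and natures. The *value vector* of a strategy $\sigma$ is given by
$$v_i(\sigma)=\inf_\pi \mathbb E^{\sigma,\pi}[\text{payoff}_i],\qquad i=1,\dots,n.$$
Let $V(s)$ be the set of value vectors from $s$. As in [10], a vector is *achievable* if it is dominated by an element of $V(\bar s)$. The *Pareto curve* is the set of maximal achievable vectors. For a weight vector $w$, the *face* $F(w)$ is the set of maximisers of $w\cdot v$ over $V(\bar s)$. It is contained in the Pareto curve.

Let $\sigma^{\alpha,s'}$ be the continuation of $\sigma$ after a first step $s\,\alpha\,s'$. Nature's choices after different first steps are independent, so at every non-leaf state
$$v_i(\sigma)=\sum_\alpha\sigma(s)(\alpha)\min_{p\in\mathcal H_s^\alpha}\sum_{s'}p(s')\,v_i(\sigma^{\alpha,s'}).\tag{1}$$
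The minimiser may depend on $i$.

Leaf payoffs are only a convenient notation for reachability objectives. Suppose that they lie in $[-B,B]^n$. Let a leaf with payoff $g$ move to an absorbing target $t_i$ with probability $(g_i+B)/(2nB)$, and to a sink with the remaining probability. This changes all value vectors by the same translation and positive scaling.

**Definition 1 ($[a,b]$-Model).** Let $0<a<b<1$ be rational. A *coin* is a state with one action and two successors, whose intervals are $[a,b]$ and $[1-b,1-a]$. An *$[a,b]$-model* is a stopping IMDP with rational data in which all intervals outside coins are single points.

### 2.2 Blocks and Local Moves

We assemble models from distinguished states called *nodes*. Each node is the root of a finite tree of states, its *block*. Each branch of the block ends either in a node, called an *exit*, or in a *side model*. A side model is a stopping IMDP, possibly a single leaf, from which no node is reachable.

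A *local move* at a node consists of the controller's choices in the block, a value vector of each side model, and an *input* vector for each exit that can be reached under these choices. Equation (1) then determines an *output* vector at the root. Every value vector at a node is the output of a local move whose inputs are value vectors at the exits.

**Lemma 2.** *Suppose that the assembled model is stopping.*

1. *Let $Z\subseteq\mathbb R^n$ be closed and non-empty. If every local move with inputs in $Z$ has its output in $Z$, then $V(X)\subseteq Z$ for every node $X$.*
2. *Let $W_X\subseteq\mathbb R^n$ be a bounded set for each node $X$. Suppose that every element of every $W_X$ is the output of a local move at $X$ whose input at each exit $Y$ lies in $W_Y$. Then $W_X\subseteq V(X)$ for every $X$.*

## 3 The Shape of Robust Pareto Curves

We fix rationals $0<a<b<1$. All statements refer to the semantics of Section 2.1.

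### 3.1 Faces and Whole Curves

**Theorem 3 (Universality).** *For every $d\ge1$ there is an $[a,b]$-model with $d+2$ reachability objectives such that every non-empty compact convex set $K\subseteq\mathbb R^d$ is similar to $F(w)$ for some real weight vector $w$.*

For $d\ge2$, we may take $K$ to have infinitely many isolated extreme points. The Pareto curve of this model is therefore not semialgebraic. In particular, its achievable set is not a projection of the feasible region of any linear or semidefinite program.

**Theorem 4 (Optimality).** *Let $d\ge2$, and take any countable family of IMDPs with at most $d+1$ objectives each. Some $d$-dimensional polytope is not affinely isomorphic to any face of any member of the family.*

This applies to a single IMDP with real data, and also to all IMDPs with rational data taken together.

**Theorem 5 (Polynomial Pareto Curves).** *Let $f\in\mathbb Q[z_1,\dots,z_m]$ have a negative definite Hessian at every point of $[0,1]^m$. For every sufficiently large rational $C$, there is an $[a,b]$-model with $m+1$ objectives whose Pareto curve is*
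$$\Big\{\big(z,\ f(z)-C\textstyle\sum_i z_i\big): z\in[0,1]^m\Big\}.$$

### 3.2 Transporting Values without Loss

Write vectors as $v=(z,u)$, with $z\in\mathbb R^m$ and $u\in\mathbb R$, and let $Q=[0,1]^m$. For a *rate* $C>0$, the *height* of $v$ is
$$H(v)=u+C\sum_i z_i .$$
The last objective serves as a currency, in which each of the others has price $C$.

**Definition 6 (Realisable Function).** A model *realises* $f\colon Q\to\mathbb R$ *at rate $C$* if both of the following hold:

- every value vector satisfies $z\in Q$ and $H(v)\le f(z)$;
- for every $z\in Q$, some value vector $(z,u)$ has height $f(z)$.

The function $f$ is *realisable* if, for every sufficiently large rational $C$, some $[a,b]$-model realises it at rate $C$.

Rational affine functions are realisable: take one state that offers a suitable leaf for each vertex of $Q$. Positive rational multiples of realisable functions are realisable, by scaling the last payoff.

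The next lemma rests on a simple effect. If the two successors of a coin have different values in some objective, nature extracts a fee proportional to the difference. We let the controller buy a matching value on the side branch, and we make the fee so high that matching is optimal. That objective then passes through the coin unchanged, although the play continues with probability at most $b$.

**Lemma 7 (Step Block).** *Let $k\ge1$ and $\ell\ge2$ be integers, let $r=(ab)^k$, and let $\Lambda>0$. Let $T\colon Q\to Q$ be a map in which each coordinate is either kept, $T(z)_i=z_i$, or contracted, $T(z)_i=rz_i+c_i$ with rational $c_i\in[0,1-r]$. Let $g\colon Q\to\mathbb R$ be realisable and Lipschitz.*

*For every sufficiently large rational $C$ and every $R>0$, there is a block with one exit, made of coins and $[a,b]$-models, with the following properties.*

1. *Every local move with input $v'=(z',u')$, where $z'\in Q$, has an output $v=(z,u)$ with $z\in Q$ and*
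$$H(v)\le r^\ell H(v')+g(z')-\Lambda\|z-T(z')\|.\tag{2}$$
2. *If moreover $|u'|\le R$, then some local move with input $v'$ has $z=T(z')$ and equality in (2).*
3. *The exit is reached with probability at most $b$.*

Theorem 5 follows by induction on the degree $\ell$ of $f$, because $f(rz+c)-r^\ell f(z)$ has smaller degree.

### 3.3 The Universal Model

Let $m=d+1$, and write $z=(x,y)$ with $x\in[0,1]$ and $y\in Y=[0,1]^d$. The digits of $x$ will describe a convex set, and the model will test whether $y$ belongs to it. Choose $k$ with $r=(ab)^k<1/2$.

*Describing convex sets.* Choose a finite set $\mathcal C$ of rational points of $[0,1-r]^d$ such that the images of $Y$ under the maps $\psi_c(y)=ry+c$ cover $Y$. A word $c_1\cdots c_j$ over $\mathcal C$ names the cube $\psi_{c_1}\circ\dots\circ\psi_{c_j}(Y)$. The empty word names $Y$.

Let $\Gamma=\mathcal C\cup\{\mathsf{sep},\mathsf{end}\}$. A *code* is an infinite word over $\Gamma$ in which $\mathsf{end}$ occurs infinitely often. The letters $\mathsf{end}$ cut a code $\omega$ into lists, and the letters $\mathsf{sep}$ cut each list into names of cubes. Let $P_j(\omega)$ be the convex hull of the cubes in the $j$-th list, and put
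$$K(\omega)=\bigcap_{j\ge1}P_j(\omega).$$

Encode the letters of $\Gamma$ by distinct bit strings of equal length. If $\omega$ becomes $\beta_1\beta_2\cdots$, put
$$x(\omega)=(1-r)\sum_{j\ge1}\beta_jr^{j-1}\in[0,1].$$

*Reading a letter.* Let $\beta$ be a bit, let $t=(1-r)\beta$, and let $\psi$ be the identity or some $\psi_c$. The *step for $(\beta,\psi)$* is the block of Lemma 7 with
$$T(x,y)=(rx+t,\psi(y)),\qquad g(x,y)=-2rtx-t^2,\qquad \ell=2,\qquad\Lambda=3 .$$
Fix one rate $C$ that is large enough for these finitely many blocks, and let $R=1+Cm$.

We use three kinds of nodes.

- $\mathrm{Read}_\gamma^\psi(X)$ runs the steps for the bits of the letter $\gamma$ in order, and exits to $X$. Its first step uses $\psi$, and the others use the identity. We omit $\psi$ when it is the identity.
- $\mathrm{Or}(X_1,\dots,X_j)$ has one action for each $X_i$, which leads there with probability one.
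- $\mathrm{And}(X_1,X_2)$ is a coin with successors $X_1$ and $X_2$.

*The model.* The initial node is $\mathsf{All}$, and $c$ ranges over $\mathcal C$:
$$\begin{aligned}
\mathsf{All}&=\mathrm{And}(\mathsf{Some},\mathsf{Next}),\\
\mathsf{Next}&=\mathrm{Or}\big(\mathrm{Read}_c(\mathsf{Next}),\ \mathrm{Read}_{\mathsf{sep}}(\mathsf{Next}),\ \mathrm{Read}_{\mathsf{end}}(\mathsf{All})\big),\\
\mathsf{Some}&=\mathrm{Or}(\mathsf{This},\mathsf{Skip}),\\
\mathsf{Skip}&=\mathrm{Or}\big(\mathrm{Read}_c(\mathsf{Skip}),\ \mathrm{Read}_{\mathsf{sep}}(\mathsf{Some})\big),\\
\mathsf{This}&=\mathrm{Or}\big(\mathrm{Read}_c^{\psi_c}(\mathsf{This}),\ \mathrm{Read}_{\mathsf{sep}}(\mathsf{Free}),\ \mathrm{Read}_{\mathsf{end}}(\mathsf{Free})\big),\\
\mathsf{Free}&=\mathrm{Or}\big(\mathrm{Read}_\gamma(\mathsf{Free}):\gamma\in\Gamma\big).
\end{aligned}$$
Every cycle through the nodes passes through a step block. By Lemma 7(3), the model is stopping, so it is an $[a,b]$-model.

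Call a vector $v=(x,y,u)$ with $(x,y)\in Q$ *tight* if $H(v)=-x^2$. For a node $X$, let $\Phi_X(x)$ be the set of all $y$ such that the tight vector over $(x,y)$ belongs to $V(X)$.

**Proposition 8.** *Every value vector at every node satisfies $(x,y)\in Q$ and $H(v)\le-x^2$. Moreover, $\Phi_{\mathsf{All}}(x(\omega))=K(\omega)$ for every code $\omega$.*

The tangent to the parabola $H=-x^2$ at $x(\omega)$ therefore exposes a copy of $K(\omega)$ whenever this set is non-empty. This yields Theorem 3.

## 4 Case Studies

### 4.1 A Parabolic Pareto Curve

The following $[\frac13,\frac12]$-model has two objectives $(x,u)$ and five non-leaf states. Its initial state is $P$.

| State | Behaviour |
|---|---|
| $P$, action 1 | to $D_1$ or the leaf $(1,-\frac12)$, each with probability $\frac12$ |
| $P$, action 2 | to $D_2$ or the leaf $(2,-4)$, each with probability $\frac12$ |
| $D_1$ | to $P$ with probability in $[\frac12,\frac23]$, otherwise to $S_1$ |
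| $D_2$ | to $P$ with probability in $[\frac13,\frac12]$, otherwise to $S_2$ |
| $S_1$ | the controller chooses the leaf $(1,-2)$ or $(2,-4)$ |
| $S_2$ | the controller chooses the leaf $(1,0)$ or $(2,-4)$ |

We claim that its Pareto curve is $\{(x,-x^2):1\le x\le2\}$. We apply Lemma 2 with $P$ as the only node.

Let $Z=\{(x,u):1\le x\le2,\ u\le-x^2\}$. This set is closed and convex, so it suffices to consider a single action $\beta\in\{1,2\}$ with input $(x',u')\in Z$. The value vectors of $S_1$ and $S_2$ are $(s,-2s)$ and $(s,4-4s)$, with $s\in[1,2]$. Let $t\in[1,2]$ be the first coordinate at $D_\beta$. The probability $\frac12$ is feasible at both coins, so the output satisfies
$$2x=t+\beta,\qquad 4u\le u'-2\beta s-\beta^2 .$$
The probability $t/(t+\beta)$ of returning to $P$ is also feasible at $D_\beta$. Hence $t(t+\beta)\le tx'+\beta s$, and
$$4x^2=2t(t+\beta)-t^2+\beta^2\le 2tx'-t^2+2\beta s+\beta^2\le x'^2+2\beta s+\beta^2\le-4u .$$
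Thus $V(P)\subseteq Z$.

Conversely, given $x\in[1,2]$, choose $\beta$ with $s=2x-\beta\in[1,2]$, and use the input $(s,-s^2)$. Since $-2s\le-s^2\le4-4s$, the probability $\frac12$ is worst for the second objective at both coins. The output is exactly $(x,-x^2)$, and Lemma 2(2) proves the claim.

For example, the maximum of $x$ subject to $u\ge-2$ is $\sqrt2$. By the theorem of Brenguier and Forejt quoted in Section 1, no finite stopping turn-based game with two objectives has this Pareto curve. The translation of IMDPs into such games mentioned in [10] therefore does not preserve Pareto curves under the present semantics.

### 4.2 Weighted Sums on the Same Model

The method of [10] identifies the worst-case value of a weighted sum with the weighted sum of the worst-case values. Take weights proportional to $(3,1)$. The maximum of $3x+u$ on the Pareto curve is $9/4$.

Robust value iteration for the single payoff $3x+u$ instead converges to $7/3$. Indeed, for a continuation value $\nu\in[2,3]$, both actions yield $\frac74+\frac\nu4$, with nature choosing $\frac12$ at both coins.

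Algorithm 2 of [10] then evaluates both objectives against this one nature. In the limit it obtains $(\frac43,-\frac53)$ or $(\frac53,-\frac83)$, depending on the action selected. Both points lie strictly above the parabola, so neither is achievable.

## 5 Concluding Remarks

We have studied robust Pareto curves of IMDPs against a dynamic nature whose choices are not disclosed. With $n\ge3$ objectives, every compact convex shape of dimension at most $n-2$ occurs as a face. All of them occur in one model, and any fixed non-degenerate rational interval inside $(0,1)$ suffices. These are statements about exact geometry, and they do not obstruct approximation of the Pareto curve.

We have not classified the faces of dimension $n-1$, of which each model has only countably many. We also leave open which curves beyond those of Theorem 5 are entire Pareto curves. In particular, we do not know whether a circular arc is the Pareto curve of an IMDP with two objectives.

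## Appendix A: Proofs of the Results

### Proof of Lemma 2

The model is finite and stopping, and its non-zero intervals have positive lower bounds. Hence the probability of entering nodes more than $N$ times tends to $0$, uniformly over strategies and natures. Suppose that we cut the play at its $(N+1)$-st entry into a node and pay a vector from a fixed bounded set. As $N\to\infty$, the value vector of the cut play converges to the true one.

For (1), fix a strategy and pay a fixed element of $Z$ at the cut. By (1) of Section 2.1 and induction on $N$, the cut value lies in $Z$. So does its limit, since $Z$ is closed.

For (2), let the strategy keep a *promise*, initially the given $v\in W_X$. At each node it plays a local move whose output is the current promise. On reaching an exit $Y$, it adopts the corresponding input in $W_Y$ as its new promise. If the current promise is paid at the cut, the cut value equals $v$ for every $N$. The true value is therefore $v$. ∎

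### Proof of Lemma 7

We first build a *chain*. Let $J$ be the set of coordinates kept by $T$, and suppose that $g$ is a realisable Lipschitz function on $[0,1]^J$ (a rational constant if $J=\emptyset$). The chain will satisfy the three assertions with $\ell=1$ and with $g(z'_J)$ in place of $g(z')$.

*Construction.* Take coins $D_1,\dots,D_{2k}$, and let $D_{2k+1}$ be the exit. The coin $D_j$ moves to $D_{j+1}$ with probability in $[a,b]$, and otherwise to a side model $S_j$. This gives assertion 3. Define two sequences of feasible probabilities:
$$(p_j,\hat p_j)=\Big(b,\frac{a+b}2\Big)\quad(j\le k),\qquad (p_j,\hat p_j)=\Big(a,\frac{2ab}{a+b}\Big)\quad(j>k).$$
Both sequences have product $r$. Choose $\varepsilon>0$ such that $\hat p_j\pm\varepsilon\in[a,b]$ for all $j$. The probabilities of entering $S_j$ under the two sequences are
$$e_j=p_1\cdots p_{j-1}(1-p_j),\qquad \hat e_j=\hat p_1\cdots\hat p_{j-1}(1-\hat p_j).$$
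Put $E^+=\sum_{j\le k}e_j$ and $E^-=\sum_{j>k}e_j$. For $i\notin J$, choose rationals $N_i^+\ge1$ and $N_i^-\le0$ with
$$E^+N_i^++E^-N_i^-=c_i.$$
Choose also rationals $M^+>0>M^-$ with
$$E^+M^++E^-M^-=-C\sum_{i\notin J}c_i.$$
Both $|M^+|$ and $|M^-|$ can be made arbitrarily large. We fix their size below.

Let $g_{2k}=g$, and let $g_j=0$ for $j<2k$. On the coordinates in $J$ and the last coordinate, let $S_j$ realise $g_j/e_j$ at rate $C\hat e_j/e_j$. This is possible for all large rational $C$. At every leaf of $S_j$, add $M^\pm$ to the last coordinate and set each coordinate $i\notin J$ to $N_i^\pm$. The sign is $+$ for $j\le k$ and $-$ for $j>k$.

Consider a local move. Let $s^j\in[0,1]^J$ and $u^j$ be the kept coordinates and the last coordinate of the value vector chosen at $S_j$. Then
$$u^j\le M^\pm+\frac1{e_j}\Big(g_j(s^j)-C\hat e_j\sum_{i\in J}s_i^j\Big),\tag{3}$$
and equality is attainable for every $s^j$.

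*Contracted coordinates.* Let $i\notin J$. All values of coordinate $i$ along the chain lie in $[N_i^-,N_i^+]$. So $p_j$ is a minimiser at every $D_j$, and
$$z_i=rz_i'+c_i\in[0,1].\tag{4}$$

*Kept coordinates.* Let $i\in J$, and let $t_j$ be the value of coordinate $i$ at $D_j$. Thus $t_1=z_i$ and $t_{2k+1}=z_i'$. Put $\delta_{ij}=|t_{j+1}-s_i^j|$. We have $t_j=\min_{p\in[a,b]}\big(pt_{j+1}+(1-p)s_i^j\big)$. Hence $t_j\in[0,1]$, $|t_j-t_{j+1}|\le\delta_{ij}$, and
$$t_j\le\hat p_jt_{j+1}+(1-\hat p_j)s_i^j-\varepsilon\delta_{ij}.$$
Every partial product of the $\hat p_j$ is at least $r$, so unrolling gives
$$z_i\le rz_i'+\sum_j\hat e_js_i^j-\varepsilon r\sum_j\delta_{ij}.\tag{5}$$
With $\delta=\sum_{i\in J}\sum_j\delta_{ij}$, we also have $\|z-T(z')\|\le\delta$ and $\|s^{2k}-z_J'\|\le\delta$.

*The last coordinate.* Nature may choose the probabilities $p_j$. By (3),
$$u\le ru'+\sum_je_ju^j\le ru'+g(s^{2k})-C\sum_j\hat e_j\sum_{i\in J}s_i^j-C\sum_{i\notin J}c_i.\tag{6}$$
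Add $C$ times (4) and (5), over all $i$, to (6). If $L$ is a Lipschitz constant of $g$, we obtain
$$H(v)\le rH(v')+g(s^{2k})-C\varepsilon r\delta\le rH(v')+g(z_J')-(C\varepsilon r-L)\delta .$$
This proves assertion 1 whenever $C\varepsilon r\ge L+\Lambda$.

*Equality.* Let $|u'|\le R$. Choose $s^j=z_J'$ for all $j$, with equality in (3). Then $\delta=0$, $z=T(z')$, and (5) is an equality. It remains to check that the $p_j$ are minimisers for the last coordinate.

There is a bound $B\ge R$, independent of $M^\pm$ and $z'$, such that $|u^j-M^\pm|\le B$ for all $j$. Under every nature, the exit is reached from any $D_j$ with probability at least $\xi=a^{2k}$. Take $|M^\pm|\ge2B/\xi$.

- For $j\le k$, the last coordinate at $D_{j+1}$ is at most $(1-\xi)M^++B\le M^+-B\le u^j$. So $b$ is a minimiser.
- For $j>k$, it is at least $(1-\xi)M^--B\ge M^-+B\ge u^j$. So $a$ is a minimiser.

Hence (6) is an equality, and assertion 2 follows.

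*The general block.* Put $\ell$ chains in series, numbered from the exit. Chains $1,\dots,\ell-1$ keep every coordinate, and chain $\ell$ applies $T$. Chain 1 uses the function $g/r^{\ell-1}$, and the others use $0$. All of them use the penalty $\Lambda/r^{\ell-1}$.

Let $z^0=z',z^1,\dots,z^\ell=z$ be the successive $z$-parts. Composing the inequalities for the chains gives
$$H(v)\le r^\ell H(v')+g(z')-\Lambda\Big(\sum_{j<\ell}\|z^j-z^{j-1}\|+\|z-T(z^{\ell-1})\|\Big).$$
Since $T$ is $1$-Lipschitz, this implies (2). For assertion 2, choose the bound $R$ of each chain in turn so that it covers the intended outputs of the preceding chain. These outputs form a bounded set. ∎

### Proof of Theorem 5

We show by induction on the degree $\ell\ge2$ that $f$ is realisable. For $r=(ab)^k$ and rational $c\in[0,1-r]^m$, the rational polynomial
$$g_c(z)=f(rz+c)-r^\ell f(z)$$
has degree less than $\ell$. If $\ell=2$, it is affine and hence realisable. If $\ell>2$, its Hessian is
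$$r^2\big(\nabla^2f(rz+c)-r^{\ell-2}\nabla^2f(z)\big).$$
By compactness, this is negative definite on $Q$ for all $c$ once $k$ is large. Then $g_c$ is realisable by induction.

Fix such a $k$, and finitely many $c$ such that the images of $Q$ under $T_c(z)=rz+c$ cover $Q$. Let $\Lambda$ be a Lipschitz constant of $f$ on $Q$. For large rational $C$, take a single node with one action for each $c$. This action leads through the step block for $T_c$, $g_c$, $\ell$, $\Lambda$ and $R=\max_Q|f|+Cm$, and back to the node. The model is stopping by Lemma 7(3).

The set $Z=\{v:z\in Q,\ H(v)\le f(z)\}$ is closed and convex. For an input in $Z$, inequality (2) gives
$$H(v)\le f(T_cz')-\Lambda\|z-T_cz'\|\le f(z).$$
By convexity, randomising over the actions also gives an output in $Z$. So all value vectors lie in $Z$, by Lemma 2(1).

Every $z\in Q$ equals $T_cz'$ for some $c$ and some $z'\in Q$. By Lemma 7(2), the set $W=\{v:z\in Q,\ H(v)=f(z)\}$ satisfies the hypothesis of Lemma 2(2). Thus $f$ is realisable.

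Finally, let $C>\Lambda$. Then $f(z)-C\sum_i z_i$ is strictly decreasing in each coordinate, so the elements of $W$ are pairwise incomparable. They are value vectors, and every value vector is dominated by one of them. Hence $W$ is the Pareto curve. ∎

### Proof of Proposition 8

Put $\Delta(v)=-x^2-H(v)$ and $Z=\{v:z\in Q,\ \Delta(v)\ge0\}$. We examine local moves with inputs in $Z$. In each case the output has $z\in Q$.

*Steps.* Inequality (2) becomes
$$H(v)\le-(rx'+t)^2-r^2\Delta(v')-3\|z-T(z')\|.$$
Squaring is $2$-Lipschitz on $[0,1]$, so
$$\Delta(v)\ge r^2\Delta(v')+\|z-T(z')\|.\tag{7}$$

*Or nodes.* The output is a convex combination $v=\sum_j\lambda_jv^j$, and
$$\Delta(v)=\sum_j\lambda_j\Delta(v^j)+\sum_j\lambda_j(x^j-x)^2.\tag{8}$$

*The And node.* Let $p=(a+b)/2$ and $\eta=(b-a)/2$. For inputs $v'$ and $v''$, each output coordinate is
$$v_i=pv_i'+(1-p)v_i''-\eta|v_i'-v_i''|.$$
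In particular $0\le x\le px'+(1-p)x''$, so $x^2\le px'^2+(1-p)x''^2$. It follows that
$$\Delta(v)\ge p\Delta(v')+(1-p)\Delta(v'')+\eta C\|z'-z''\|.\tag{9}$$

Lemma 2(1) now gives the first assertion. If the output is tight, every term on the right of (7), (8) or (9) vanishes. Consequently
$$\Phi_{\mathrm{And}(X_1,X_2)}(x)\subseteq\Phi_{X_1}(x)\cap\Phi_{X_2}(x),\qquad \Phi_{\mathrm{Or}(X_1,\dots,X_j)}(x)\subseteq\operatorname{conv}\bigcup_i\Phi_{X_i}(x).\tag{10}$$
A tight output of a step has $x=rx'+(1-r)\beta$ with $x'\in[0,1]$. The intervals $[0,r]$ and $[1-r,1]$ are disjoint, so $x$ determines both $\beta$ and $x'$. Therefore
$$\Phi_{\mathrm{Read}_\gamma^\psi(X)}(x(\gamma'\omega))\subseteq\begin{cases}\psi\big(\Phi_X(x(\omega))\big)&\text{if }\gamma'=\gamma,\\ \emptyset&\text{otherwise.}\end{cases}\tag{11}$$

For a code $\omega$, define sets $G_X(\omega)$ as follows.

| $X$ | $G_X(\omega)$ |
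|---|---|
| $\mathsf{Free}$ | $Y$ |
| $\mathsf{This}$ | the first cube of the first list |
| $\mathsf{Skip}$ | the convex hull of the other cubes of the first list (possibly empty) |
| $\mathsf{Some}$ | $P_1(\omega)$ |
| $\mathsf{Next}$ | $\bigcap_{j\ge2}P_j(\omega)$ |
| $\mathsf{All}$ | $K(\omega)$ |

For a Read node, define $G$ by the right-hand side of (11), with $G_X(\omega)$ in place of $\Phi_X(x(\omega))$. This makes sense because every suffix of a code is a code. We show that $\Phi_X(x(\omega))=G_X(\omega)$.

*The inclusion $\subseteq$.* It is trivial for $\mathsf{Free}$. For $\mathsf{This}$, it follows from (10) and (11) by induction on the length of the first cube's name. For $\mathsf{Skip}$ and $\mathsf{Some}$, it follows by simultaneous induction on the position of the first $\mathsf{end}$.

Let $\omega'$ be the suffix after the first $\mathsf{end}$. Reading up to that letter gives $\Phi_{\mathsf{Next}}(x(\omega))\subseteq\Phi_{\mathsf{All}}(x(\omega'))$. Hence
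$$\Phi_{\mathsf{All}}(x(\omega))\subseteq P_1(\omega)\cap\Phi_{\mathsf{All}}(x(\omega')).$$
Iterating proves the inclusion for $\mathsf{All}$, and then for $\mathsf{Next}$.

*The inclusion $\supseteq$.* Let $W_X$ be the set of tight vectors over $(x(\omega),y)$, where $\omega$ is a code and $y\in G_X(\omega)$. All these vectors satisfy $|u|\le1+Cm=R$.

By their definition, the sets $G$ satisfy the six equations of the model, with And read as intersection and Or as the convex hull of the union. Each of these operations is carried out by a local move:

- an And node with two equal inputs outputs that same vector;
- an Or node outputs any convex combination of its inputs, and a combination of tight vectors with the same $x$ is tight;
- by Lemma 7(2), a step can turn the tight input over $z'$ into the tight output over $T(z')$.

So the sets $W_X$ satisfy the hypothesis of Lemma 2(2), and $W_X\subseteq V(X)$. ∎

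### Proof of Theorem 3

First let $K\subseteq Y$ be non-empty, compact and convex. Let $\omega$ be a code whose $j$-th list consists of all words in $\mathcal C^j$ whose cubes meet $K$. These cubes have side $r^j$ and cover $K$. Since $K$ is convex,
$$K\subseteq P_j(\omega)\subseteq K+[-r^j,r^j]^d .$$
Since $K$ is closed, $K(\omega)=K$.

Put $x_0=x(\omega)$ and $w=(C+2x_0,C,\dots,C,1)$. Every value vector of the universal model satisfies
$$w\cdot v=H(v)+2x_0x=x_0^2-(x-x_0)^2-\Delta(v).$$
By Proposition 8, the maximum is $x_0^2$, and
$$F(w)=\Big\{\big(x_0,\ y,\ -x_0^2-Cx_0-C\textstyle\sum_i y_i\big):y\in K\Big\}.$$
This is a translate of $\lambda(K)$, where $\lambda(y)=(0,y,-C\sum_i y_i)$ is a fixed injective linear map.

Now let $K\subseteq\mathbb R^d$ be any non-empty compact convex set. Place an isometric copy of it in the $d$-dimensional space $\lambda(\mathbb R^d)$. Take its preimage under $\lambda$, and shrink and translate that preimage into $Y$. The face obtained from the resulting set is similar to $K$. Converting payoffs into reachability objectives, as in Section 2.1, preserves similarity. ∎

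### Proof of Theorem 4

A face of a model with $n$ objectives lies in a hyperplane of $\mathbb R^n$. So a $d$-dimensional face requires $n=d+1$. Fix such a model, and let $A$ be the closed convex hull of its achievable set.

Suppose that $F(w)$ is a $d$-dimensional polytope, with relative interior $O_w$. The set $A$ lies below the hyperplane of $F(w)$ and contains $O_w-\mathbb R^n_{\ge0}$. Near each point of $O_w$, it therefore coincides with a half-space with normal $w$. So $O_w$ is open in the boundary of $A$, and distinct such faces have disjoint relative interiors. The boundary of $A$ is separable, so there are only countably many of these faces. The same then holds for the whole family.

It remains to exhibit uncountably many affine types. For $t>1$, let $\Pi_t$ be the convex hull of $0$, the unit vectors $\mathbf e_1,\dots,\mathbf e_d$, and $q=(t,\dots,t)$. Up to scaling, the only affine dependence among these points is
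$$t\mathbf e_1+\dots+t\mathbf e_d=q+(dt-1)\cdot0 .$$
Since $d\ge2$, each side involves at least two points, so all $d+2$ points are vertices. An affine isomorphism permutes the vertices and preserves the coefficients of the dependence up to a common factor. Hence each $\Pi_t$ is affinely isomorphic to only finitely many of the others. ∎
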